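# When can negative weights be removed from estimators for a mixture with varying concentrations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture with known varying concentrations, a weighted empirical measure estimates every bounded functional moment of a component at the rate $N^{-1/2}$, but some of its weights are negative. We determine how accurate nonnegative weights can be. For an arbitrary class of moment functions, we find the minimax error of a single moment up to a logarithmic factor. For Lipschitz functions on any bounded separable metric space, and for smooth functions on a cube, we find its exact order. In dimension $d$, the rate $N^{-1/2}$ can be kept if and only if the smoothness is at least $d/2$. Below this threshold, no choice of nonnegative weights makes the usual moment test valid.

## 1 Introduction

A mixture with varying concentrations (MVC) describes a sample from $M\ge2$ subpopulations in which the origin of each subject is hidden, while the probabilities of the possible origins are known. The observations $\xi_1,\dots,\xi_N$ are independent elements of a measurable space $\mathfrak X$, and
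$$
\mathsf P[\xi_j\in A]=\sum_{m=1}^M p_j^mF_m(A).
$$
The concentrations $p_j^m$ are given and may depend on $N$. Nothing is assumed about the component distributions $F_m$. Such data occur in genetics [11, 14] and in surveys combined with election results [5].

The standard estimator of a component is a weighted empirical measure [14]. It is unbiased, and on any space it estimates each bounded moment at the rate $N^{-1/2}$. However, some weights are negative, so it can return a negative variance. Maximum empirical likelihood does not settle the matter, since its classical versions are inefficient or inconsistent here [11].

For $\mathfrak X=\mathbb R$, Maiboroda and Kubaichuk [12, 13] turned the weighted empirical distribution function into a genuine one and studied its asymptotics. Doronin and Maiboroda [5] used these *improved* estimators to test hypotheses on moments. The version of their test with nonnegative weights throughout had the smallest first-type error in simulations, but they left it without justification.

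This raises a question about the model itself: can the weights always be made nonnegative, by some method, without loss of accuracy? We show that they cannot, and we determine the loss.

- For every class of moment functions, estimating its moments *one at a time* with nonnegative weights is as hard, up to a logarithm, as estimating them *all at once* (Theorem 1).
- For Lipschitz functions on a metric space, the minimax error has exactly the order of a packing sum. An explicit cancellation algorithm attains it (Theorem 2).
- For functions of smoothness $s$ on $[0,1]^d$, the exact order is $N^{-\min(1/2,\,s/d)}$, with no logarithm at $s=d/2$ (Theorem 3).
- For $s<d/2$, every improvement method fails at some fixed moment function and fixed components with densities bounded above and below. The test then rejects a true hypothesis with probability tending to one along a subsequence (Theorem 4).

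We know of no earlier lower bounds of this kind for MVC, but nonnegativity has been studied in other settings. Jacob and Thiery [9] proved impossibility results for exactly unbiased nonnegative estimators. Abowd et al. [1] bounded from below the per-query error of nonnegatively weighted private data, for disjoint counts and their sum. Our criterion is the analogue of theirs. Huang et al. [8] studied the distance from a Gaussian perturbation of a measure to the probability measures. We use the same minimax duality, but their test function is chosen after the noise is seen, whereas ours is fixed beforehand. Local cancellation of negative weights is used in particle physics [3], and hierarchical correction of noisy counts is used for synthetic data [7]. The algorithm in Theorem 2 belongs to this family.

Section 2 states the problem, and Section 3 gives the minimax bounds. Section 4 applies them to testing, and Section 5 lists what remains open. The proofs are in the Appendix.

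## 2 Problem setting

We estimate $F=F_1$. For a signed measure $\nu$, write $\nu g=\int g\,d\nu$ and $\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\nu g|$. One-point sets are assumed measurable, and $\delta_x$ is the unit mass at $x$. The letters $c,C$ denote positive constants that may change from line to line.

Let $p$ be the $N\times M$ matrix of concentrations, and suppose that $\Gamma_N=p^Tp/N$ is nonsingular. The *simple* estimator is
$$
\hat F=\frac1N\sum_{j=1}^Na_j\delta_{\xi_j},\qquad (a_1,\dots,a_N)^T=p\,\Gamma_N^{-1}(1,0,\dots,0)^T .
$$
Since $N^{-1}\sum_ja_jp_j^m=\mathbf 1\{m=1\}$, we have $\mathsf E\hat Fg=Fg$ and $\hat F(\mathfrak X)=1$. We use two conditions:

**(C1)** $|a_j|\le a_*$ for all $j$.

**(C2)** $p_j^1\le1-\kappa$ for all $j$, where $0<\kappa<1$.

Condition (C1) holds with $a_*=1/\lambda_{\min}(\Gamma_N)$ and is needed only for upper bounds. Condition (C2) says that no subject is almost certain to come from the first component. It is needed only for lower bounds. In asymptotic statements, $a_*$ and $\kappa$ do not depend on $N$.

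Let $\mathcal W$ be the set of probability measures carried by $\{\xi_1,\dots,\xi_N\}$. An *improved estimator* is any estimator $\tilde F$ with values in $\mathcal W$, possibly randomized. The estimators of [5] are of this form whenever they have total mass one. For a class $\mathcal G$ of measurable moment functions, put
$$
R_N(\mathcal G)=\inf_{\tilde F}\ \sup_{F_1,\dots,F_M}\ \sup_{g\in\mathcal G}\ \mathsf E|\tilde Fg-Fg| ,
$$
where the infimum is over improved estimators. These may depend on $\mathcal G$, but one set of weights must serve every $g\in\mathcal G$.

The supremum over $g$ is outside the expectation. For this criterion, the simple estimator has error at most $a_*/\sqrt N$ on the class of *all* measurable functions bounded by one. Any slower rate is therefore caused by the restriction on the weights.

We assume that the oscillations of the functions in $\mathcal G$ are uniformly bounded. For upper bounds, we also assume that $\mathcal G$ consists of pointwise limits of sequences from a countable subclass, so that suprema and minimizers can be taken measurable.

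**Example 1.** $\mathcal G$ consists of the indicators of a family of sets of Vapnik–Chervonenkis dimension $v\ge2$. This includes all events for data grouped into $v$ categories.

**Example 2.** $(\mathfrak X,\varrho)$ is a separable metric space of diameter one, and $0<s\le1$. The class $\mathrm{Lip}_s$ consists of all $g$ with $|g(x)-g(y)|\le\varrho(x,y)^s$.

**Example 3.** $\mathfrak X=[0,1]^d$, $s>0$, and $k=\lceil s\rceil-1$. The class $\mathcal C^s$ consists of all $g$ whose derivatives of orders $0,\dots,k$ are bounded by one and whose derivatives of order $k$ are $(s-k)$-Hölder with constant one.

## 3 Accuracy of improved estimators

### 3.1 Arbitrary moment functions

Let $B_k=B_k(\mathcal G)$ be the supremum of $(\rho_1^2+\dots+\rho_n^2)^{1/2}$ over all $n\le k$, distinct points $x_0,\dots,x_n$, and numbers $\rho_i\ge0$ such that
$$
\Big\|\sum_{i=1}^nu_i(\delta_{x_i}-\delta_{x_0})\Big\|_{\mathcal G}\ge\sum_{i=1}^n\rho_i|u_i|\qquad\text{for all }u\in\mathbb R^n. \tag{1}
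$$
Thus, $B_k$ measures the largest box in a coordinate projection of the symmetric convex hull of $\mathcal G$. In particular, $B_1$ is the supremum of the oscillations of the functions in $\mathcal G$.

Fix $x_*\in\mathfrak X$, let $\varepsilon_j$ be independent symmetric signs, and put
$$
U_N(\mathcal G)=\sup_{x_1,\dots,x_N}\mathsf E\Big\|\frac1N\sum_{j=1}^N\varepsilon_j(\delta_{x_j}-\delta_{x_*})\Big\|_{\mathcal G}.
$$
This Rademacher average governs simultaneous estimation of all the moments. The relation $U_N\to0$ is the uniform Glivenko–Cantelli property.

The *projection estimator* $\tilde F^{\rm pr}$ minimizes $\|T-\hat F\|_{\mathcal G}$ over $T\in\mathcal W$.

**Theorem 1.** *The following hold with absolute constants.*

*(I) Under (C2), every improved estimator satisfies*
$$
\sup_{F_1,\dots,F_M}\ \sup_{g\in\mathcal G}|\mathsf E\tilde Fg-Fg|\ge c\kappa\,\frac{B_N}{\sqrt N}.
$$

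*(II) Under (C1), for all $F_1,\dots,F_M$,*
$$
\mathsf E\|\tilde F^{\rm pr}-F\|_{\mathcal G}\le Ca_*U_N,\qquad U_N\le\frac{C}{\sqrt N}\sum_{k=1}^N\frac{B_k}{k}.
$$

Part (II) follows from known results on empirical processes. The new content is Part (I), which shows that the resulting bound is nearly necessary even for the bias of a single moment. Since $B_k$ is nondecreasing, we obtain the following.

**Corollary 1.** *Under (C1) and (C2), the quantities $R_N$, $U_N$ and $B_N/\sqrt N$ agree up to a factor $C(a_*,\kappa)\log(2N)$. Moreover:*

*(i) $R_N\to0$ if and only if $U_N\to0$;*

*(ii) for $0<\alpha<1/2$, $R_N=O(N^{-\alpha})$ if and only if $U_N=O(N^{-\alpha})$.*

**Example 1 (continued).** A shattered set satisfies (1) with $\rho_i=1/2$. Also, $U_N\le C\sqrt{v/N}$ [16]. Hence $R_N\asymp\min(1,\sqrt{v/N})$, although the error bound for the simple estimator does not depend on $v$.

### 3.2 Lipschitz moment functions

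Corollary 1 does not decide exactly when the rate $N^{-1/2}$ can be kept. We now decide this for Examples 2 and 3.

In Example 2, we use the nested partitions of Christ [4]. For $l=1,\dots,N$, let $r_l=4^{-l}$. Choose a maximal set $Z_l$ with pairwise distances at least $r_l$, and enumerate it. Let $\pi_l(x)$ be the point of $Z_l$ at distance less than $r_l/2$ from $x$, if there is one. Otherwise, let it be the first point of $Z_l$ at distance less than $r_l$. The *cells* of level $l$ are the fibres of $\pi_l\circ\dots\circ\pi_N$. The only cell of level $0$ is $\mathfrak X$. We write $J\prec I$ if $J$ is a child of $I$, that is, a cell of the next level contained in $I$.

Start from $\hat F$ and process the cells from the finest level to the coarsest. In a cell of nonnegative total mass, delete the negative atoms and multiply the positive atoms by a common factor, so that the total mass is unchanged. In a cell of negative total mass, do the same with the signs exchanged. Since $\hat F(\mathfrak X)=1$, the result belongs to $\mathcal W$. We call it the *cascade estimator* $\tilde F^{\rm c}$.

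Define the packing sum
$$
\Pi_N(s)=\sup_{Z\subset\mathfrak X,\ 2\le|Z|\le N+1}\Big(\sum_{x\in Z}\varrho\big(x,Z\setminus\{x\}\big)^{2s}\Big)^{1/2}.
$$

**Theorem 2.** *Assume (C1) and (C2). For every $0<s\le1$,*
$$
c\kappa\,\frac{\Pi_N(s)}{\sqrt N}\le R_N(\mathrm{Lip}_s)\le C_s\,a_*\frac{\Pi_N(s)}{\sqrt N},
$$
*with constants independent of the metric space. The cascade estimator attains the upper bound for all $s$. The lower bound also holds for estimators whose values are arbitrary probability measures on $\mathfrak X$.*

Thus, the rate $N^{-1/2}$ can be kept if and only if $\sup_N\Pi_N(s)<\infty$. By comparison of areas, this holds for $s=1$ on every bounded subset of the plane. On a square, the simultaneous error of even the ordinary empirical measure is of order $\sqrt{(\log N)/N}$ [2]. So $R_N$ can be of smaller order than $U_N$.

The cascade only shrinks weights, so $\mathsf E\tilde F^{\rm c}|g|\le a_*\sum_mF_m|g|$. If $\mathfrak X$ is totally bounded, then $\Pi_N(1)=o(\sqrt N)$. Approximation in $L^1$ by Lipschitz functions then shows that $\tilde F^{\rm c}g$ is consistent for every $g$ integrable with respect to all the components. This covers $\mathbb R^d$ after a change of metric.

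### 3.3 Smooth moment functions

For $s>1$, the cancellations must also respect polynomials. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $d/2$. By equivalence of norms on $\mathcal P$, there is an integer $b\ge4$ with the following property. If a cube $I$ is cut into $b^d$ congruent cubes, then for each $P\in\mathcal P$ one of them, $J$, satisfies
$$
\inf_J|P|\ge\tfrac12\sup_I|P|. \tag{2}
$$
The cells are now the $b$-adic cubes of levels $0,\dots,L$, where $L$ is the least integer with $b^{dL}\ge N$. Put $\omega_I=(\operatorname{vol}I)^{1/2}$.

A *tree* is a set $\mathcal S$ of cells of levels less than $L$ that contains all the ancestors of its members. Its *leaves* are the cells outside $\mathcal S$ whose parents are in $\mathcal S$. The empty tree has the single leaf $\mathfrak X$. The leaves always partition $\mathfrak X$.

Let $\mathcal H$ consist of the measurable functions $h$ with $|h|\le1$ such that, for each cell $I$, some $P_I\in\mathcal P$ satisfies $|h-P_I|\le\omega_I$ on $I$. Let $\mathcal H_{\mathcal S}$ consist of those $h\in\mathcal H$ that agree with an element of $\mathcal P$ on each leaf of $\mathcal S$. Put
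$$
y_J=\sup_{P\in\mathcal P,\ \sup_J|P|\le1}|\hat F(P\mathbf 1_J)|,\qquad
\operatorname{pen}(\mathcal S)=\sum_{I\in\mathcal S}\omega_I\sum_{J\prec I}\big(y_J-2\hat F(J)\big)^+ .
$$
In the spirit of Lepskii's method [10], we compare a candidate with $\hat F$ at all resolutions at once. Define $\tilde F^{\rm sm}$ as a minimizer over $T\in\mathcal W$ of the convex function
$$
\Phi(T)=\max_{\mathcal S}\big\{\|T-\hat F\|_{\mathcal H_{\mathcal S}}-6\operatorname{pen}(\mathcal S)\big\}.
$$

**Theorem 3.** *Assume (C1) and (C2). For all $d\ge1$ and $s>0$,*
$$
R_N(\mathcal C^s)\asymp N^{-\min(1/2,\ s/d)},
$$
*with constants depending only on $d,s,a_*,\kappa$. The estimator $\tilde F^{\rm sm}$ attains this order for all $s$. The lower bound also holds for estimators whose values are arbitrary probability measures on $[0,1]^d$.*

## 4 Consequences for the test

Consider the hypothesis $H_0:Fg=\theta$. The test of [5] compares $N(\hat Fg-\theta)^2/\hat D_N$ with a quantile of $\chi^2_1$, where $\hat D_N$ estimates the asymptotic variance. Its fully improved version uses
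$$
\tilde s_N=N(\tilde F_Ng-\theta)^2/\hat D_N .
$$
In a minimax bound, the least favourable case may change with $N$. In the next theorem, the components and the moment function are fixed.

**Theorem 4.** *Let $\mathfrak X=[0,1]^d$.*

*(I) Assume (C1), let $s>d/2$, and let $F$ have full support. Then the projection estimator for $\mathcal C^s$ satisfies $\sqrt N\|\tilde F^{\rm pr}-\hat F\|_{\mathcal C^s}\to0$ in probability.*

*(II) Assume (C2), and let $0<s<d/2$. Let $\tilde F_N$ be any estimators whose values are probability measures, and let $0<\epsilon_N\to0$. Take $F_2,\dots,F_M$ uniform. Then there exist $g\in\mathcal C^s$ and a distribution $F$ with density between $\kappa/300$ and $2$ such that*
$$
\limsup_{N\to\infty}\mathsf P\big[\,|\tilde F_Ng-Fg|>\epsilon_NN^{-s/d}\,\big]=1 .
$$

In case (I), for $g\in\mathcal C^s$, the improved statistic inherits the $\chi^2$ limit proved in [5] for the simple one.

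In case (II), take $\epsilon_N=1/\log(2N)$ and $\theta=Fg$. If $\hat D_N$ is positive and bounded in probability, then $\tilde s_N\to\infty$ in probability along a subsequence, although $H_0$ is true. The function $g$ is bounded and continuous. So moment conditions, which suffice in [5] for the simple statistic, cannot justify the fully improved test for any method of improvement, even on the line.

## 5 Concluding remarks

With signed weights, the error of one moment does not depend on which other moments are of interest. With nonnegative weights it does, and $B_N$ measures this dependence.

Two questions remain open. First, for a general class, our bounds can differ by a factor $\log N$. They match when $B_k$ grows like a positive power of $k$, and the lower bound is the correct one in Examples 1–3. We do not know whether $R_N\asymp B_N/\sqrt N$ always holds.

Second, some condition like (C2) is necessary. If a fixed fraction of the subjects have $p_j^1=1$, their empirical measure loses nothing in rate. We have not treated designs in which the concentrations merely approach one.

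## Appendix

Let $\mu$ be the average of the laws of $\xi_1,\dots,\xi_N$. Under (C1), we have $a_*\ge1$ and
$$
F\le a_*\mu,\qquad \mathsf E|\hat F(A)|\le a_*\mu(A),\qquad \operatorname{Var}\hat Fg\le a_*^2\,\mu(g^2)/N. \tag{3}
$$
We also use the unobservable measure
$$
F^*=\frac1N\sum_{j=1}^N\frac{dF}{d\mu}(\xi_j)\,\delta_{\xi_j}.
$$
It is nonnegative, carried by the sample, and unbiased for $F$. It satisfies the variance bound in (3).

All the lower bounds come from the next lemma. It constructs random coefficients that are positive on average given *any* data, yet negative on average when integrated against $F$.

**Lemma 1.** *Assume (C2). Let $H$ be a probability measure, and let $A_0,A_1,\dots$ be a finite or countable measurable partition with $m_i=H(A_i)$ and $m_0\ge1/2$. Let $\eta=1/50$ and $0<\tau_i\le\kappa/6$. Let $(t_i,h_i)$, $i\ge1$, be independent, each uniform on the three pairs*
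$$
(\eta\tau_i,\ 6+\eta),\qquad(\tau_i,\ -1+\eta),\qquad\big((2-\eta)\tau_i+\tau_i^2/\kappa,\ \tfrac16+\eta\big).
$$
*Given these variables, take $F_2=\dots=F_M=H$, and let $dF/dH$ equal $t_i$ on $A_i$ and $w=(1-\sum_{i\ge1} t_im_i)/m_0$ on $A_0$. Then $1\le w\le2$, $|h_i|\le7$, and*
$$
\mathsf E\,h_it_i\le-\tau_i/12. \tag{4}
$$
*For every $i\ge1$ with $Nm_i\tau_i^2\le\kappa/8$,*
$$
\mathsf E\big[h_i\mid\xi_1,\dots,\xi_N,\ (t_l)_{l\ne i}\big]\ge\eta. \tag{5}
$$

*Proof.* Fix $i$, and denote the three values of $t_i$ by $t',\tau,t''$. Then
$$
t'+t''=2\tau+\tau^2/\kappa\le3\tau\le1/2 .
$$
This gives the bounds on $w$. Inequality (4) follows from
$$
(6+\eta)\eta-1+\eta+3(\tfrac16+\eta)<-\tfrac14 .
$$

Fix the data and $(t_l)_{l\ne i}$, and let $\ell(t)$ be the likelihood as a function of $t=t_i$. Up to a constant factor, an observation in $A_i$ contributes $1+ot$, where $0\le o=p_j^1/(1-p_j^1)\le1/\kappa$. An observation in $A_0$ contributes $1-\gamma t$, where $0\le\gamma\le m_i/m_0\le2m_i\le1$. The other observations contribute constants.

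For a factor of the first kind,
$$
(1+ot')(1+ot'')\ge1+2o\tau+o\tau^2/\kappa\ge(1+o\tau)^2 .
$$
For a factor of the second kind, put $Q=1-\gamma(t'+t'')\ge1/2$. Then
$$
(1-\gamma\tau)^2\le Q+2\gamma\tau^2/\kappa\le(1+8m_i\tau^2/\kappa)(1-\gamma t')(1-\gamma t'').
$$
Multiplying at most $N$ factors gives $\ell(\tau)^2\le e\,\ell(t')\ell(t'')$. Hence
$$
\ell(\tau)\le2\sqrt{\ell(t')\ell(t'')}\le6\ell(t')+\ell(t'')/6 .
$$
By Bayes' formula, this is (5). ∎

***Proof of Theorem 1.*** **Part (I).** Take points and numbers satisfying (1), with $n\le N$ and Euclidean norm $|\rho|>0$. Apply Lemma 1 with $A_i=\{x_i\}$ for $i\ge1$, $H\{x_0\}=1/2$, and
$$
m_i=\frac14\Big(\frac{\rho_i^2}{|\rho|^2}+\frac1n\Big),\qquad\tau_i=\frac{\kappa}{12\sqrt{Nm_i}} .
$$
Since $Nm_i\ge1/4$, all its conditions hold.

Given $t=(t_i)$, both $F$ and $\tilde F$ are probability measures on $\{x_0,\dots,x_n\}$. The bias is therefore the measure $\nu_t=\sum_iu_i(\delta_{x_i}-\delta_{x_0})$, where
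$$
u_i=\mathsf E[\tilde F\{x_i\}\mid t]-t_im_i .
$$
Since $\tilde F\{x_i\}\ge0$, (5) gives $\mathsf E\,h_i\tilde F\{x_i\}\ge0$. By (4), $\mathsf E\,h_iu_i\ge m_i\tau_i/12$. Now (1) and $\sqrt{m_i}\ge\rho_i/(2|\rho|)$ give
$$
\mathsf E\|\nu_t\|_{\mathcal G}\ge\frac17\sum_i\rho_i\,\mathsf E\,h_iu_i\ge\frac1{84}\sum_i\rho_im_i\tau_i\ge\frac{\kappa|\rho|}{2016\sqrt N}. \tag{6}
$$
Some value of $t$ has bias at least this large, which proves (I).

We record a variant for later use. Suppose that there are functions $\phi_1,\dots,\phi_n\ge0$ such that
$$
\phi_i(x_l)=\rho_i\mathbf 1\{i=l\}\quad(0\le l\le n),\qquad\sum_iv_i\phi_i\in\mathcal G\quad\text{whenever all }|v_i|\le1. \tag{7}
$$
Take $g=\sum_ih_i\phi_i/7$. By (5), $\mathsf E\tilde Fg\ge0$ for every estimator whose values are probability measures, whatever their support. By (4), $\mathsf E\,Fg\le-\sum_i\rho_im_i\tau_i/84$. So the lower bound in (6) holds for all such estimators.

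**Part (II).** Subtracting constants, assume that $g(x_*)=0$ for all $g\in\mathcal G$. Then $|g|\le B_1$. Symmetrization and the contraction principle [16] give
$$
\mathsf E\|\hat F-F\|_{\mathcal G}\le2a_*U_N,\qquad\mathsf E\|F^*-F\|_{\mathcal G}\le2a_*U_N .
$$
Let $T=F^*/F^*(\mathfrak X)$, or any element of $\mathcal W$ if $F^*=0$. Then
$$
\mathsf E\|T-F^*\|_{\mathcal G}\le B_1\mathsf E|1-F^*(\mathfrak X)|\le a_*B_1/\sqrt N .
$$
Taking all $x_j$ equal in the definition of $U_N$ shows that $B_1/\sqrt N\le CU_N$. The first bound now follows from
$$
\|\tilde F^{\rm pr}-F\|_{\mathcal G}\le\|T-F\|_{\mathcal G}+2\|\hat F-F\|_{\mathcal G}.
$$

For the second bound, fix $x_1,\dots,x_N$. A set is *$t$-shattered* if there is a function $\lambda$ on it such that, for each subset, some $g\in\mathcal G$ is at least $\lambda+t$ on the subset and at most $\lambda$ on the rest. Let $v(t)$ be the largest size of a $t$-shattered subset of $\{x_1,\dots,x_N\}$.

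Rudelson and Vershynin [15, Theorem 1.2] proved that, for every function class, the integral of the square root of the uniform $L^2$ entropy is equivalent to $\int_0^\infty\sqrt{v(t)}\,dt$, up to absolute constants. Apply this to the restriction of $\mathcal G$ to our points. Dudley's entropy bound then gives
$$
\mathsf E\Big\|\sum_j\varepsilon_j\delta_{x_j}\Big\|_{\mathcal G}\le C\sqrt N\Big(B_1+\int_0^\infty\sqrt{v(t)}\,dt\Big).
$$
Let $t_k=\sup\{t>0:v(t)\ge k\}$, with $\sup\emptyset=0$. Clearly, $t_1\le2B_1$. A $t$-shattered set satisfies (1) with $\rho_i=t/2$, as one sees by comparing the functions for two complementary subsets. Hence $t_k\le2B_{k-1}/\sqrt{k-1}$ for $k\ge2$, and
$$
\int_0^\infty\sqrt{v(t)}\,dt=\sum_{k=1}^Nt_k\big(\sqrt k-\sqrt{k-1}\big)\le4\sum_{k=1}^N\frac{B_k}k .\qquad∎
$$

The upper bounds in Theorems 2 and 3 share the following construction. Consider nested partitions of levels $0,\dots,L$, and give a cell $I$ of level $l$ the weight $\omega_I=q^l$, where $0<q<1$. Cells of different levels count as different even if they coincide as sets. Put
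$$
\sigma_I=\sqrt{\mu(I)/N},\qquad\beta=\sup\sum_J\omega_J\min\{\mu(J),\sigma_J\},
$$
where the supremum is over families of disjoint cells.

Call $I$ *heavy* if $F(I)>a_*\sigma_I$, and *light* otherwise. Let $\mathcal T$ be the tree of cells of levels less than $L$ that are heavy together with all their ancestors. Let $\mathcal L$ be its set of leaves. Both are nonrandom. Each leaf is light or has level $L$. Put
$$
\Lambda=\sum_{J\in\mathcal L}\omega_J\big(F(J)+|\hat F(J)|\big).
$$

**Lemma 2.** *Under (C1),*
$$
\mathsf E\Lambda\le3a_*\beta+2a_*q^L,\qquad\sum_{J\text{ heavy}}\omega_J\frac{\sigma_J^2}{F(J)}\le\frac{4\beta}{a_*(1-q)} .
$$

*Proof.* For a light cell, (3) gives $F(J)+\mathsf E|\hat F(J)|\le3a_*\min\{\mu(J),\sigma_J\}$. The leaves of level $L$ contribute at most $(1+a_*)q^L$. This proves the first bound.

For a heavy cell, $\mu(J)\ge F(J)/a_*>\sigma_J$. Divide the heavy cells into classes $i=0,1,\dots$ according to
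$$
2^ia_*\sigma_J<F(J)\le2^{i+1}a_*\sigma_J .
$$
In class $i$, we have $\sigma_J^2/F(J)\le4^{-i}a_*^{-2}F(J)$. The members of this class with no ancestor in the class are disjoint. For each such member $I$, the sum of $\omega_JF(J)$ over $I$ and all its descendants is at most
$$
\frac{\omega_IF(I)}{1-q}\le\frac{2^{i+1}a_*\omega_I\sigma_I}{1-q}.
$$
So class $i$ contributes at most $2^{1-i}\beta/(a_*(1-q))$. Summing over $i$ finishes the proof. ∎

***Proof of Theorem 2.*** **Lower bound.** Let $Z=\{x_0,\dots,x_n\}$ with $1\le n\le N$, and put $\rho_i=\varrho(x_i,Z\setminus\{x_i\})^s/2$. Number the points so that $\rho_0$ is the smallest. Then $\sum_{i\ge1}\rho_i^2\ge\frac12\sum_{i\ge0}\rho_i^2$.

Since $\varrho^s$ is a metric and $\rho_i+\rho_l\le\varrho(x_i,x_l)^s$ for $i\ne l$, the functions $\phi_i=(\rho_i-\varrho(\cdot,x_i)^s)^+$ satisfy (7). The variant of (6) gives the bound.

**Upper bound.** Take $L=N$ and $q=4^{-s}$. The map $\pi_{l+1}\circ\dots\circ\pi_N$ moves a point by less than $r_l/3$. Hence the cell of $z\in Z_l$ contains the open ball of radius $r_l/6$ around $z$ and has diameter at most $3r_l$.

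By considering their centres, we see that any $k\le N$ disjoint cells satisfy $\sum\omega_J^2\le36\Pi_N(s)^2$. For a single cell, this follows from $\Pi_N(s)\ge1$.

Now take any finite family of disjoint cells. By the Cauchy–Schwarz inequality, the $N$ cells of largest weight contribute at most $6\Pi_N(s)/\sqrt N$ to $\sum\omega_J\sigma_J$. Each remaining cell has $\omega_J\le6\Pi_N(s)/\sqrt N$, and their $\mu$-masses sum to at most one. Therefore
$$
\beta\le12\,\Pi_N(s)/\sqrt N. \tag{8}
$$

Let $Y_I$ be the measure on $I$ just after $I$ has been processed. It has constant sign and total mass $\hat F(I)$. If $I$ has level less than $L$, the measure $Y_I-\sum_{J\prec I}Y_J$ has total mass zero. Its positive part has mass at most $\sum_{J\prec I}\hat F(J)^-$, where $x^-=\max(-x,0)$. By telescoping,
$$
\tilde F^{\rm c}=\sum_{J\in\mathcal L}Y_J+\sum_{I\in\mathcal T}\Big(Y_I-\sum_{J\prec I}Y_J\Big).
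$$

Let $g\in\mathrm{Lip}_s$. Its oscillation on a cell $I$ is at most $3\omega_I$. Define $\bar g$ on each leaf as the value of $g$ at a fixed point of that leaf. Then $\sum_{J\in\mathcal L}Y_J\bar g=\hat F\bar g$, and so
$$
|\tilde F^{\rm c}g-Fg|\le|(\hat F-F)\bar g|+3\Lambda+3\sum_{I\in\mathcal T}\omega_I\sum_{J\prec I}\hat F(J)^- .
$$
The function $\bar g$ is nonrandom and has oscillation at most one. The first term therefore has mean at most $a_*/\sqrt N$.

In the double sum, $\omega_I\le4\omega_J$. The light cells $J$ are leaves and contribute at most $4\Lambda$. For a heavy cell, we use
$$
(z-f)^+\le z^2/(4f),\qquad z\in\mathbb R,\ f>0, \tag{9}
$$
which gives $\mathsf E\hat F(J)^-\le a_*^2\sigma_J^2/(4F(J))$. Lemma 2 now yields
$$
\mathsf E|\tilde F^{\rm c}g-Fg|\le C_sa_*\big(N^{-1/2}+\beta+4^{-sN}\big).
$$
Together with (8), this proves the theorem. ∎

***Proof of Theorem 3.*** **Lower bound.** Condition (7) holds for $N$ smooth bumps with disjoint supports, widths $cN^{-1/d}$ and heights $cN^{-s/d}$. It also holds for one bump of constant height. The variant of (6) gives the bounds $cN^{-s/d}$ and $cN^{-1/2}$.

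**Upper bound.** Every cell has volume at least $1/(b^dN)$. For $s\le d/2$, Taylor's formula therefore gives $\mathcal C^s\subset CN^{1/2-s/d}\mathcal H$. For $s>d/2$, we have $\mathcal C^s\subset C\,\mathcal C^{d/2}$. So it suffices to prove that
$$
\mathsf E|\tilde F^{\rm sm}g-Fg|\le C/\sqrt N,\qquad g\in\mathcal H. \tag{10}
$$
Here $q=b^{-d/2}\le1/2$ and $q^L\le N^{-1/2}$. By the Cauchy–Schwarz inequality, disjoint cells satisfy
$$
\sum_J\omega_J\sigma_J\le N^{-1/2}. \tag{11}
$$
Hence $\beta\le N^{-1/2}$ and $\mathsf E\Lambda\le C/\sqrt N$.

Let $T_0$ minimize $\|T-\hat F\|_{\mathcal H_{\mathcal T}}$ over $\mathcal W$, and let $D$ be the minimum. Put $\chi=\sum_{J\in\mathcal L}\omega_J\mathbf 1_J$. For $h\in\mathcal H$, choose polynomials $P_I$ as in the definition of $\mathcal H$, and put $h_{\mathcal T}=\sum_{J\in\mathcal L}P_J\mathbf 1_J$. Then
$$
|h-h_{\mathcal T}|\le\chi,\qquad\chi\in\mathcal H_{\mathcal T},\qquad h_{\mathcal T}\in2\mathcal H_{\mathcal T}. \tag{12}
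$$

*Step 1: reduction to the tree $\mathcal T$.* Let $\mathcal S$ be any tree and $h\in\mathcal H_{\mathcal S}$. For $I\notin\mathcal S$, choose $P_I$ equal to $h$ on $I$. By (12),
$$
|(T_0-\hat F)h_{\mathcal T}|\le2D,\qquad|T_0(h-h_{\mathcal T})|\le T_0\chi\le D+\Lambda .
$$
Furthermore,
$$
h-h_{\mathcal T}=\sum_{I\in\mathcal S\setminus\mathcal T}\sum_{J\prec I}(P_J-P_I)\mathbf 1_J,
$$
and $|P_J-P_I|\le2\omega_I$ on $J$. With $\Sigma=\sum_{I\in\mathcal S\setminus\mathcal T}\omega_I\hat F(I)$, we obtain
$$
|\hat F(h-h_{\mathcal T})|\le2\sum_{I\in\mathcal S\setminus\mathcal T}\omega_I\sum_{J\prec I}y_J\le4\Sigma+2\operatorname{pen}(\mathcal S).
$$
Each member of $\mathcal S\setminus\mathcal T$ is a leaf of $\mathcal T$ or a child of another member. Since $y_J\ge0$,
$$
\sum_{J\prec I,\ J\in\mathcal S}\hat F(J)\le\hat F(I)+\sum_{J\prec I}\hat F(J)^-\le\hat F(I)+\sum_{J\prec I}\big(y_J-2\hat F(J)\big)^+ .
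$$
Consequently, $\Sigma\le\Lambda+q\Sigma+q\operatorname{pen}(\mathcal S)$, and so $\Sigma\le2\Lambda+\operatorname{pen}(\mathcal S)$.

Adding these bounds gives $\Phi(T_0)\le3D+9\Lambda$. Since $\tilde F^{\rm sm}$ minimizes $\Phi$,
$$
\|\tilde F^{\rm sm}-\hat F\|_{\mathcal H_{\mathcal T}}\le D':=3D+9\Lambda+6\operatorname{pen}(\mathcal T).
$$
For $g\in\mathcal H$, (12) now gives
$$
|\tilde F^{\rm sm}g-Fg|\le3D'+\Lambda+|(\hat F-F)g_{\mathcal T}| .
$$
The function $g_{\mathcal T}$ is nonrandom and bounded by $2$. It remains to show that $\operatorname{pen}(\mathcal T)$ and $D$ have means at most $C/\sqrt N$.

*Step 2: the penalty.* Put
$$
\zeta_J=\sup_P|(\hat F-F)(P\mathbf 1_J)|+\sup_P|(F^*-F)(P\mathbf 1_J)|,
$$
with suprema over $P\in\mathcal P$ bounded by one on $J$. In the basis of monomials rescaled to $J$, such polynomials have bounded coefficients. So (3) gives $\mathsf E\zeta_J^2\le C\sigma_J^2$.

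Let $\psi(\sigma,f)=\min(\sigma,\sigma^2/f)$, with $\psi(\sigma,0)=\sigma$. By (9), $\mathsf EX^2\le C\sigma^2$ implies $\mathsf E(X-f)^+\le C\psi(\sigma,f)$ for $f\ge0$. Every child of a member of $\mathcal T$ is heavy or is a leaf. Lemma 2 and (11) therefore give
$$
\sum_{I\in\mathcal T}\sum_{J\prec I}\omega_J\,\psi(\sigma_J,F(J))\le C/\sqrt N. \tag{13}
$$
Since $y_J-2\hat F(J)\le3\zeta_J-F(J)$, we conclude that $\mathsf E\operatorname{pen}(\mathcal T)\le C/\sqrt N$.

*Step 3: a pathwise bound for $D$.* The sets $\mathcal W$ and $\mathcal H_{\mathcal T}$ are convex, compact and finite-dimensional, and the second is symmetric. By the minimax theorem and $\hat F(\mathfrak X)=1$,
$$
D=\max_{h\in\mathcal H_{\mathcal T}}\big\{\min_jh(\xi_j)-\hat Fh\big\}=-\hat Ff, \tag{14}
$$
where $f=h-\min_jh(\xi_j)$ for a maximizing $h$. The function $f$ is nonnegative on the sample, and $|f|\le2$. It is within $\omega_I$ of a polynomial on each cell $I$, and is a polynomial on each leaf.

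Call $I\in\mathcal T$ *active* if $\sup_I|f|>5\omega_I$. The cell $\mathfrak X$ is never active. Define $Q_I$ as the approximating polynomial if $I$ is active, as zero for the other $I\in\mathcal T$, and as $f$ if $I$ is a leaf. In all cases, $|f-Q_I|\le5\omega_I$ on $I$. If $\mathcal T\ne\emptyset$, then
$$
f=\sum_{I\in\mathcal T}\sum_{J\prec I}(Q_J-Q_I)\mathbf 1_J .
$$
Each term is bounded by $10\omega_I$. It vanishes unless $I$ is active, $J$ is active, or $J$ is a leaf. Put $\bar\zeta_I=\sum_{J\prec I}\zeta_J$, so that $\bar\zeta_I\ge\zeta_I$. Then
$$
|(\hat F-F^*)f|\le C\sum_{I\text{ active}}\omega_I\bar\zeta_I+C\sum_{J\in\mathcal L}\omega_J\zeta_J. \tag{15}
$$
This also holds when $\mathcal T=\emptyset$.

By (2), each active $I$ has a child $J(I)$ on which $|Q_I|\ge2\omega_I$, and hence $|f|\ge\omega_I$. At any point, the nonzero terms of $\sum_{I\text{ active}}\omega_I\mathbf 1_{J(I)}$ are distinct powers of $q$ not exceeding $|f|$. So this sum is at most $2|f|$.

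Put $\underline F_I=\min_{J\prec I}F(J)$. Since $f\ge0$ on the support of $F^*$,
$$
F^*f=F^*|f|\ge\frac12\sum_{I\text{ active}}\omega_IF^*(J(I))\ge\frac12\sum_{I\text{ active}}\omega_I(\underline F_I-\bar\zeta_I).
$$
Combining this with (14) and (15), we get
$$
D\le\sum_{I\in\mathcal T}\omega_I\big(C\bar\zeta_I-\underline F_I/2\big)^++C\sum_{J\in\mathcal L}\omega_J\zeta_J .
$$

*Step 4: the mean of $D$.* By Step 3 and (11),
$$
\mathsf ED\le C\sum_{I\in\mathcal T}\omega_I\psi(\sigma_I,\underline F_I)+C/\sqrt N .
$$
Let $n=b^d$. For $I\in\mathcal T$, let $J$ be a child with $F(J)=\underline F_I$.

If $\mu(J)\ge\mu(I)/(16n)$, the term for $I$ is at most $C\omega_J\psi(\sigma_J,F(J))$. By (13), these terms sum to at most $C/\sqrt N$.

Otherwise, the Cauchy–Schwarz inequality for the other $n-1$ children gives
$$
\sum_{J'\prec I}\omega_{J'}\sigma_{J'}\le\Big(\frac1{4n}+\sqrt{1-\frac1n}\Big)\omega_I\sigma_I\le\Big(1-\frac1{4n}\Big)\omega_I\sigma_I .
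$$
The differences $\omega_I\sigma_I-\sum_{J'\prec I}\omega_{J'}\sigma_{J'}$ are nonnegative for all $I\in\mathcal T$. By telescoping, their sum is at most $N^{-1/2}$. So the cells of the second kind satisfy $\sum\omega_I\sigma_I\le4n/\sqrt N$.

Thus $\mathsf ED\le C/\sqrt N$, and (10) follows. ∎

***Proof of Theorem 4.*** **Part (I).** The class $\mathcal C^s$ is convex, symmetric and compact in the uniform norm. As in (14),
$$
0\le\|\tilde F^{\rm pr}-\hat F\|_{\mathcal C^s}=-F^*|f|-(\hat F-F^*)f \tag{16}
$$
for a random $f\in2\mathcal C^s$ that is nonnegative on the sample.

The entropy of $\mathcal C^s$ at scale $u$ in the uniform norm is at most $Cu^{-d/s}$ [16, Theorem 2.7.1]. Symmetrization and Dudley's bound give, for $0<\delta\le2$,
$$
\mathsf E\sup\big\{|(\hat F-F^*)h|:h\in2\mathcal C^s,\ |h|\le\delta\big\}\le C\delta^{1-d/(2s)}/\sqrt N. \tag{17}
$$
Fix $\delta$. If $\sup|f|>\delta$, then by equicontinuity $|f|\ge\delta/2$ on a cube of a finite grid that does not depend on $f$ or $N$. Since $F$ has full support, with probability tending to one all these cubes have $F^*$-mass at least some $c_\delta>0$. By (17) with $\delta=2$, the last term of (16) tends to zero in probability. Since (16) is nonnegative, $\mathsf P[\sup|f|>\delta]\to0$.

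For every $\epsilon>0$, (16) and (17) now give
$$
\limsup_{N\to\infty}\mathsf P\big[\sqrt N\|\tilde F^{\rm pr}-\hat F\|_{\mathcal C^s}>\epsilon\big]\le C\delta^{1-d/(2s)}/\epsilon .
$$
Let $\delta\to0$.

**Part (II).** Choose disjoint cubes $Q_1,Q_2,\dots$ in $[0,1]^d$ with volumes $v_n>0$ and $\sum_nv_n\le1/2$. Let $N_n=k_n^d$, where $k_n$ is a multiple of $n$ to be chosen below. Cut $Q_n$ into $N_n$ congruent cubes, which form *generation* $n$. Enumerate the cubes of all generations as $A_1,A_2,\dots$.

Fix a nonzero smooth nonnegative bump supported inside the open unit cube. Let $\phi_i$ be its copy rescaled to $A_i$ and multiplied by $c(\operatorname{vol}A_i)^{s/d}$. If $c$ is small enough, every series in the $\phi_i$ with coefficients bounded by $7$ belongs to $\mathcal C^s$.

Apply Lemma 1 with $H$ uniform and $\tau_i=\kappa/6$. The density of $F$ lies between $\kappa/300$ and $2$. At sample size $N_n$, inequality (5) holds for every $i$ in generation $n$.

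Divide generation $n$ into $n$ groups $G$ of equal size. Put
$$
g_G=\sum_{i\in G}h_i\phi_i,\qquad g=\sum_G\varepsilon_Gg_G ,
$$
where the last sum runs over the groups of all generations. The symmetric signs $\varepsilon_G$ are independent of each other and of everything else. Then $g\in\mathcal C^s$.

For a group of generation $n$,
$$
Fg_G=c\,v_n^{1+s/d}N_n^{-s/d}\cdot\frac1{N_n}\sum_{i\in G}h_it_i .
$$
Put $\lambda_n=\epsilon_{N_n}N_n^{-s/d}$. By (4), the law of large numbers and $\epsilon_N\to0$, we can choose increasing $k_n$ such that, with probability at least $1-1/n$, all $n$ groups satisfy $Fg_G<-\lambda_n$.

Let $\tilde F=\tilde F_{N_n}$, and fix a group $G$ of generation $n$. Condition on the data, on any randomization, and on all $t_l$ with $l\notin G$. Put $W=\sum_{i\in G}\tilde F\phi_i\ge0$. Then $|\tilde Fg_G|\le7W$, and by (5) the conditional mean of $\tilde Fg_G$ is at least $W/50$. Hence the conditional probability of $\tilde Fg_G\ge0$ is at least $1/350$.

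The corresponding events for the other groups are determined by the conditioning. So the number of groups of generation $n$ with $\tilde Fg_G\ge0$ stochastically dominates a binomial variable with parameters $n$ and $1/350$. It follows that the number $K_n$ of these groups with $\tilde Fg_G-Fg_G>\lambda_n$ tends to infinity in probability.

Erdős [6] showed that a sum of $K$ numbers exceeding $\lambda$, taken with independent symmetric signs, falls in a given interval of length $2\lambda$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}$. Apply this conditionally on everything except the signs of the $K_n$ groups. We obtain
$$
\mathsf P\big[\,|\tilde F_{N_n}g-Fg|\le\lambda_n\big]\to0,
$$
where the probability includes the random choice of $(F,g)$. By Fatou's lemma, the same probability given $(F,g)$ has lower limit zero for almost every pair $(F,g)$. Any such pair proves the claim. ∎

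## References

[1] Abowd, J., et al.: An uncertainty principle is a price of privacy-preserving microdata. Adv. Neural Inf. Process. Syst. **34** (2021). arXiv:2110.13239

[2] Ajtai, M., Komlós, J., Tusnády, G.: On optimal matchings. Combinatorica **4**, 259–264 (1984)

[3] Andersen, J.R., Maier, A.: Unbiased elimination of negative weights in Monte Carlo samples. Eur. Phys. J. C **82**, 433 (2022). arXiv:2109.07851

[4] Christ, M.: A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. Colloq. Math. **60/61**, 601–628 (1990)

[5] Doronin, A., Maiboroda, R.: Testing hypotheses on moments by observations from a mixture with varying concentrations. Mod. Stoch. Theory Appl. **1**, 195–209 (2014). arXiv:1503.05395

[6] Erdős, P.: On a lemma of Littlewood and Offord. Bull. Am. Math. Soc. **51**, 898–902 (1945)

[7] He, Y., Vershynin, R., Zhu, Y.: Algorithmically effective differentially private synthetic data. Conference on Learning Theory (2023)

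[8] Huang, L., Lin, J., Wang, T., Pang, L.: The positivity barrier in empirical-to-Gaussian approximation. arXiv:2612.19842 (2026)

[9] Jacob, P.E., Thiery, A.H.: On nonnegative unbiased estimators. Ann. Stat. **43**, 769–784 (2015)

[10] Lepskii, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1990)

[11] Ma, Y., Wang, Y.: Efficient distribution estimation for data with unobserved sub-population identifiers. Electron. J. Stat. **6**, 710–737 (2012)

[12] Maiboroda, R., Kubaichuk, O.: Asymptotic normality of improved weighted empirical distribution functions. Theory Probab. Math. Stat. **69**, 95–102 (2004)

[13] Maiboroda, R., Kubaichuk, O.: Improved estimates for moments by observations from mixtures. Theory Probab. Math. Stat. **70**, 83–92 (2005)

[14] Maiboroda, R., Sugakova, O.: Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. J. Nonparametr. Stat. **24**(1) (2012)

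[15] Rudelson, M., Vershynin, R.: Combinatorics of random processes and sections of convex bodies. Ann. Math. **164**, 603–648 (2006)

[16] van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
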